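# A SHORT PROOF OF THE SECOND ORDER BIAS BOUND FOR SIMULTANEOUS CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: BIAS AND CONFIDENCE BANDS

**Abstract**

Suppose two sided simultaneous confidence bands are placed around a linear regression estimate with normal errors, and are calibrated as if there were no bias. Sun and Loader (1994) showed that if the standardized bias and its Lipschitz constant are $O(\delta)$, the loss of coverage is only $O(\delta^2)$. Their proof studies the curvature of a Gaussian process at its maximum. We give a short proof using polar coordinates and an elementary contraction argument. It applies to any fixed $C^1$ embedding of a closed rectangle in the unit sphere whose image contains no antipodal pair. This last condition follows from the standing assumptions of Sun and Loader. Without it the bound can fail, and we show that it then holds exactly when it holds for a constant bias.

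AMS *subject classifications.* Primary 62F25; Secondary 60G15, 60E15.
*Key words and phrases.* Bias; Contraction Inequality; Linear Smoother; Simultaneous Coverage.

## 1 Introduction

Consider responses $Y_i=f(x_i)+\sigma\epsilon_i$, $i=1,\ldots,n$, with independent $N(0,1)$ errors $\epsilon_i$, and a linear estimate $\hat f(x)=\langle l(x),Y\rangle$. This paper concerns the coverage of the bands

$$\hat f(x)\pm c\sigma\|l(x)\|,\qquad x\in\mathcal X, \tag{1.1}$$

when $\hat f$ is slightly biased. Put $T(x)=l(x)/\|l(x)\|$, and denote the standardized bias by

$$\beta(x)=\frac{E\hat f(x)-f(x)}{\sigma\|l(x)\|}.$$

If $\beta=\delta m$, the bands cover $f$ with probability

$$p_m(\delta)=P\Big\{\sup_{x\in\mathcal X}|\langle T(x),\epsilon\rangle+\delta m(x)|<c\Big\}. \tag{1.2}$$

The value at $\delta=0$ does not involve $m$, and we write it as $p(0)$.

The tube formulae of Hotelling (1939) and Weyl (1939) lead to approximations and bounds for $p(0)$; see Naiman (1986). Knafl, Sacks and Ylvisaker (1985) allow for bias through a bound on its size. Such a bound, combined with the triangle inequality, limits the loss of coverage to $O(\delta)$. Theorem 1 of Sun and Loader (1994) improves this to

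$$p_m(\delta)=p(0)-O(\delta^2), \tag{1.3}$$

uniformly over a class of bounded Lipschitz functions $m$.

Their proof, the only one known to us, is written for a one dimensional predictor. The process $Z(x)=\langle T(x),\epsilon\rangle$ is expanded about its maximizer $X_0$, using three derivatives of $T$. A perturbation lemma then converts the expansion into a probability bound. This requires a smooth density for the maximum, regularity of two conditional distributions given the maximum, and integrability of $1/|Z''(X_0)|$.

The proof given here needs none of these. Integrating out $\|\epsilon\|$ turns (1.2) into the mean of a smooth function of a maximum. Averaged over its sign, a Lipschitz perturbation raises this maximum by no more than independent normal noise of size $O(\delta)$ does. Such noise only rescales a spherically symmetric vector, by a factor whose mean is $1+O(\delta^2)$.

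Several ingredients come from earlier work. Polar coordinates are the usual first step of the tube method. Adjoining the reflected manifold and averaging over the sign of the bias are devices of Sun and Loader. The upper bound in Lemma 1 is a case of the key lemma of Maurer (2016), which extends the proof by Meir and Zhang (2003) of the contraction inequality of Ledoux and Talagrand (1991). Its proof takes a few lines and is given in full. Ota (2026) also uses independent Gaussian noise and rotation invariance in place of smoothness, for the related problem of bounding sets of near maximizers. Our contribution is the reduction of (1.3) to the contraction argument. The estimate $|p_m(\delta)-p(0)|=O(\delta^2)$ is proved from first principles. Log-concavity of the normal distribution is quoted only to identify the sign of the difference.

Section 2 gives the assumptions, and Section 3 proves the theorem. Section 4 treats manifolds that contain antipodal points.

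## 2 The Assumptions

Let $\mathcal X$ be a closed bounded rectangle in $\mathcal R^d$. We suppose $T:\mathcal X\to S^{n-1}$ is a $C^1$ embedding; that is, $T$ is one to one and its derivative $T'(x)$ is continuous and has rank $d$. The manifold $\mathcal M=T(\mathcal X)$ is assumed to satisfy

$$\mathcal M\cap-\mathcal M=\emptyset. \tag{2.1}$$

In their Section 2, Sun and Loader assume that $\langle\lambda,T(x)\rangle>0$ for some $\lambda$ and all $x$, which implies (2.1). They do not repeat this in the statement of their theorem, but Section 4 below shows that some such condition is needed.

The class of biases is

$$\mathcal F_{1,m_1}=\{m:\ |m(x)|\le1,\ \ |m(x)-m(x')|\le m_1\|x-x'\|\,\|T'(x)\|,\quad\forall\,x,x'\in\mathcal X\}.$$

This is their class, enlarged by allowing equality.

It is convenient to regard the bias as a function on the compact set $\mathcal K=\mathcal M\cup-\mathcal M$. Define $b(\pm T(x))=\pm m(x)$. Then

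$$p_m(\delta)=P\Big\{\max_{t\in\mathcal K}\big(\langle t,\epsilon\rangle+\delta b(t)\big)<c\Big\}, \tag{2.2}$$

and there is a constant $L$, depending only on $T$ and $m_1$, such that

$$b(-t)=-b(t),\qquad |b(t)|\le1,\qquad |b(s)-b(t)|\le L\|s-t\|,\qquad\forall\,s,t\in\mathcal K. \tag{2.3}$$

To find $L$, note that $\|T(x)-T(x')\|\ge k\|x-x'\|$ for some $k>0$. Otherwise the ratio of these distances would tend to zero along a sequence of pairs. Along a subsequence, both points would converge to the same $x$, since $T$ is one to one, and their normalized difference would converge to a unit vector $v$ with $T'(x)v=0$. This contradicts the rank condition. Thus $L_0=m_1\max\|T'\|/k$ is a Lipschitz constant for $b$ on each of $\mathcal M$ and $-\mathcal M$. By (2.1) these sets are a distance $\rho>0$ apart, so we may take $L=\max(L_0,2/\rho)$.

## 3 The Second Order Bound

A special case shows why the shape of $\mathcal M$ should play no part.

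**Example:** Suppose $m(x)=\langle T(x),v\rangle$ for a fixed vector $v$. The bias then amounts to replacing $\epsilon$ by $\epsilon+\delta v$, so $p_m(\delta)$ is the $N(\delta v,I)$ probability of a fixed symmetric set. This is a smooth even function of $\delta$, and hence equals $p(0)+O(\delta^2)$.

A general Lipschitz perturbation is not a shift of the noise. However, it can be compared with a random shift.

**Lemma 1** *Let $\mathcal K\subset\mathcal R^n$ be nonempty and compact, and put $h(y)=\max_{t\in\mathcal K}\langle t,y\rangle$. Suppose $|g(s)-g(t)|\le\Lambda\|s-t\|$ on $\mathcal K$. Let $G\sim N(0,I_n)$ and $a=\Lambda\sqrt{\pi/2}$. Then for every $u\in\mathcal R^n$,*

$$2h(u)\ \le\ \max_{s\in\mathcal K}\{\langle s,u\rangle+g(s)\}+\max_{t\in\mathcal K}\{\langle t,u\rangle-g(t)\}\ \le\ 2Eh(u+aG).$$

**Proof:** For the first inequality, take $s=t$ to be a point attaining $h(u)$. For the second, fix $s,t\in\mathcal K$. Using one of these points in $h(u+aG)$ and the other in $h(u-aG)$, in the better of the two orders, gives

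$$h(u+aG)+h(u-aG)\ge\langle s+t,u\rangle+a|\langle s-t,G\rangle|.$$

The left side has mean $2Eh(u+aG)$. The last term has mean $\Lambda\|s-t\|$, which is at least $g(s)-g(t)$. Take expectations, and maximize over $s$ and $t$. $\square$

**Theorem 1** *Under the assumptions of Section 2, for each $c>0$ there is a constant $C$, depending only on $n$, $c$ and $L$, such that*

$$0\le p(0)-p_m(\delta)\le C\delta^2$$

*for all $\delta\ge0$ and all $m\in\mathcal F_{1,m_1}$.*

**Proof:** We first bound $|p(0)-p_m(\delta)|$. Put $\theta=\delta/c$. By taking $C\ge4/c^2$, we may suppose $\theta\le1/2$.

Write $\epsilon=RU$, where $U$ is uniform on $S^{n-1}$ and $R$ is independent of $U$, with density $q(r)\propto r^{n-1}e^{-r^2/2}$. The function $H(w)=P(Rw<c)$ is continuous and decreasing on $[0,\infty)$. With $r=c/w$,

$$H'(w)=-\frac{r^2q(r)}{c},\qquad H''(w)=\frac{r^2\{r^2q(r)\}'}{c^2}.$$

Each is a polynomial in $r$ times $e^{-r^2/2}$, and extends continuously by zero to $w=0$. Hence $|H'|\le B_1$ and $|H''|\le B_2$, for constants depending only on $n$ and $c$.

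The event in (2.2) is $\{RW<c\}$, where $W=\max_{t\in\mathcal K}\langle t,U\rangle/(1-\theta b(t))$. Since $|(1-z)^{-1}-1-z|\le2z^2$ for $|z|\le1/2$, $W$ is within $2\theta^2$ of $V_\theta(U)$, where

$$V_\theta(u)=\max_{t\in\mathcal K}\{\langle t,u\rangle+\theta b(t)\langle t,u\rangle\}.$$

These maxima are nonnegative because $\mathcal K=-\mathcal K$, and $V_0$ is the function $h$ of Lemma 1. Conditioning on $U$,

$$p(0)=EH(h(U)),\qquad |p_m(\delta)-EH(V_\theta(U))|\le2B_1\theta^2.$$

As $b$ is odd, $V_\theta(-u)=V_{-\theta}(u)$, so $EH(V_\theta(U))=EH(V_{-\theta}(U))$. Also $|V_{\pm\theta}(U)-h(U)|\le\theta$. Averaging the Taylor expansions of $H(V_\theta(U))$ and $H(V_{-\theta}(U))$ about $h(U)$ therefore gives

$$p(0)-p_m(\delta)=\tfrac12E\big\{|H'(h(U))|\,D_m(U)\big\}+O(\theta^2),\qquad D_m=V_\theta+V_{-\theta}-2h, \tag{3.1}$$

with a remainder of absolute value at most $(2B_1+B_2/2)\theta^2$.

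For a unit vector $u$, the function $g(t)=\theta b(t)\langle t,u\rangle$ has Lipschitz constant at most $\theta(L+1)$, by (2.3). With $a=\theta(L+1)\sqrt{\pi/2}$, Lemma 1 shows

$$0\le D_m(u)\le\Delta(u),\qquad\text{where }\ \Delta(u)=2\{Eh(u+aG)-h(u)\}. \tag{3.2}$$

Take $G$ independent of $U$. Then $U+aG$ is spherically symmetric, with mean squared length $1+na^2$. Since $h$ is positively homogeneous and $0\le h(U)\le1$,

$$E\Delta(U)=2\big(E\|U+aG\|-1\big)Eh(U)\le2\big(\sqrt{1+na^2}-1\big)\le na^2. \tag{3.3}$$

Substituting (3.2) and (3.3) in (3.1),

$$|p(0)-p_m(\delta)|\le\Big\{\frac{\pi}{4}n(L+1)^2B_1+2B_1+\frac{B_2}{2}\Big\}\frac{\delta^2}{c^2}. \tag{3.4}$$

Only the sign remains. The standard normal measure $\gamma$ satisfies $\gamma((A+B)/2)\ge\{\gamma(A)\gamma(B)\}^{1/2}$ for convex sets $A$ and $B$ (Prékopa, 1973). For any $\delta\ge0$, let $A_\delta$ be the convex set of vectors $\epsilon$ for which the event in (1.2) occurs. The bias cancels from the difference of two such vectors, so $(A_\delta-A_\delta)/2\subset A_0$. Taking $A=A_\delta$ and $B=-A_\delta$ gives $p(0)\ge p_m(\delta)$. $\square$

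Applying the theorem to $m=\beta/\delta$ recovers Corollary 1 of Sun and Loader.

**Corollary 1** *Let $T$ satisfy the assumptions of Section 2, and choose $c$ so that $p(0)=1-\alpha$. The bands (1.1) have simultaneous coverage between $1-\alpha-C\delta^2$ and $1-\alpha$ for every $f$ whose standardized bias satisfies*

$$|\beta(x)|\le\delta,\qquad|\beta(x)-\beta(x')|\le m_1\delta\,\|x-x'\|\,\|T'(x)\|,\qquad\forall\,x,x'\in\mathcal X.$$

The proof of Theorem 1 uses only (2.2) and (2.3), so it applies to any compact symmetric set $\mathcal K\subset S^{n-1}$ and any $b$ satisfying (2.3). Maxima that are tied, degenerate or on the boundary need no separate treatment.

## 4 Antipodal Points

Can (2.1) be omitted? In general it cannot.

**Example:** Let $n=2$, $T(x)=(\cos x,\sin x)$ for $0\le x\le3\pi/2$, and $m\equiv1/2$. Then $p(0)=P(R<c)$. With probability $3/4$ we have $U\in\mathcal M$, and the supremum in (1.2) is $R+\delta/2$. Otherwise $-U\in\mathcal M$, and the supremum is at least $R-\delta/2$. Hence

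$$p_m(\delta)\le\tfrac34P(R<c-\delta/2)+\tfrac14P(R<c+\delta/2)=p(0)-\tfrac14q(c)\delta+O(\delta^2),$$

and (1.3) fails for this smooth embedded curve.

The bias in this example is constant. Our last result shows that whenever (1.3) fails, it fails for a constant bias. Write $p_1$ and $D_1$ for $p_m$ and $D_m$ when $m\equiv1$.

**Proposition 1** *Let $T$ be a $C^1$ embedding of $\mathcal X$ in $S^{n-1}$, not necessarily satisfying (2.1), and fix $c>0$. Then as $\delta\downarrow0$,*

$$0\le p(0)-p_m(\delta)\le p(0)-p_1(\delta)+O(\delta^2),$$

*uniformly over $\mathcal F_{1,m_1}$. Thus (1.3) holds uniformly over $\mathcal F_{1,m_1}$ if and only if it holds for $m\equiv1$.*

**Proof:** The argument for the sign in Theorem 1 did not use (2.1). Nor does the derivation of (3.1), provided the maxima are taken over pairs $(t,b)=\pm(T(x),m(x))$. For a fixed unit vector $u$, put $z(x)=\langle T(x),u\rangle$. Then

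$$V_\theta(u)=\max_{x\in\mathcal X}\{|z(x)|+\theta m(x)z(x)\}.$$

Define $a$ and $\Delta$ as in (3.2), with $L_0$ in place of $L$. The bound (3.3) is unchanged. Let $x$ and $x'$ attain $V_\theta(u)$ and $V_{-\theta}(u)$ respectively.

Suppose $z(x)z(x')\ge0$. Then both maxima are attained on $\mathcal M$, or both on $-\mathcal M$. On that set $b$ has Lipschitz constant $L_0$, and the maximum of $\langle t,y\rangle$ is at most $h(y)$ for every $y$. Applying Lemma 1 to that set gives $D_m(u)\le\Delta(u)$.

Suppose instead that $z(x)z(x')<0$. We have

$$V_\theta(u)+V_{-\theta}(u)\le(1+\theta)\big(|z(x)|+|z(x')|\big).$$

For the constant bias $1$, the right side is reached by using the point with $z>0$ in $V_\theta$ and the point with $z<0$ in $V_{-\theta}$. Hence $D_m(u)\le D_1(u)$.

Now $\Delta\ge0$ by convexity of $h$, and $D_1\ge0$ by using a maximizer of $|z|$ in both maxima. So $D_m\le D_1+\Delta$ in either case. The result follows from (3.3) and from (3.1), applied to $m$ and to the constant bias. $\square$

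## References

[1] Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61**, 440-460.

[2] Knafl, G., Sacks, J. and Ylvisaker, D. (1985). Confidence bands for regression functions. *J. Amer. Statist. Assoc.* **80**, 683-691.

[3] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[4] Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory (ALT 2016)*. Springer. arXiv:1605.00251.

[5] Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4**, 839-860.

[6] Naiman, D. Q. (1986). Conservative confidence bands in curvilinear regression. *Ann. Statist.* **14**, 896-906.

[7] Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

[8] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335-343.

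[9] Sun, J. and Loader, C. R. (1994). Simultaneous confidence bands for linear regression and smoothing. *Ann. Statist.* **22**, 1328-1345. (Our numbering and account of their proof follow the manuscript dated December 22, 1992.)

[10] Weyl, H. (1939). On the volume of tubes. *Amer. J. Math.* **61**, 461-472.
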